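# SHARP ERROR BOUNDS FOR INERTIAL INEXACT PROXIMAL GRADIENT METHODS WITH A SUFFICIENT-DECREASE TEST IN CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The HA-AIPG method of Eiamniran, Cholamjiak, and Yao accepts an inertial spectral trial only if it gives sufficient decrease and is no worse than a reference proximal point. We determine its worst-case behavior on convex composite problems that have a minimizer, for every nonincreasing sequence of proximal tolerances $\{\epsilon_k\}$. From initial distance $R$, the worst objective gap after $n$ iterations has exact order $(R+\sum_{k<n}\sqrt{\epsilon_k})^2/n$. The constants depend only on the Lipschitz constant and the parameters of the method. All runs on all such problems converge if and only if $\sum_k\sqrt{\epsilon_k}<\infty$. These results hold for arbitrary momentum coefficients in $[0,1]$ and arbitrary trial steps in a compact interval of positive numbers. Thus, the sufficient-decrease test removes both the worst-case acceleration and the error amplification associated with momentum. The reference comparison alone does not remove the amplification. With only that test and $\epsilon_k=(k+1)^{-2}$, the gap can stay above a positive constant for $n$ iterations on a quadratic in $O(\log n)$ variables.

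**Keywords.** Convex composite optimization, inexact proximal gradient method, inertial method, sufficient decrease, error accumulation, lower bound.

**2020 Mathematics Subject Classification:** 90C25, 90C60, 65K05.

## 1. INTRODUCTION

Many regularized estimation models lead to the problem

$$\min_{x\in\mathbb R^N}F(x):=g(x)+h(x),\tag{1.1}$$

where $g$ has an $L$-Lipschitz gradient and $h$ is proper, lower semicontinuous, and convex. If the proximal mapping of $h$ requires an inner solver, the $k$th subproblem is solved only up to a value gap $\epsilon_k$. An inertial proximal-gradient step then takes the form

$$y_k=x_k+\beta_k(x_k-x_{k-1}),\qquad z_{k+1}\in\operatorname{prox}^{\epsilon_k}_{\gamma_kh}\big(y_k-\gamma_k\nabla g(y_k)\big).\tag{1.2}$$

Schmidt, Le Roux, and Bach [11] analyzed the iteration $x_{k+1}=z_{k+1}$ for convex $g$ and $\gamma_k=1/L$; see also [13]. Let $R$ be the initial distance to a minimizer. Without momentum, their bound for the objective gap at the averaged iterate has order

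$$\frac1n\Big(R+\sum_{k<n}\sqrt{\epsilon_k}\Big)^2.\tag{1.3}$$

With FISTA-type momentum [5], their bound has order

$$\frac1{n^2}\Big(R+\sum_{k<n}(k+1)\sqrt{\epsilon_k}\Big)^2.\tag{1.4}$$

Momentum therefore improves the error-free rate, but it multiplies the $k$th error by a factor of order $k$.

Methods intended for non-convex problems often compute a second point,

$$v_{k+1}\in\operatorname{prox}^{\epsilon_k}_{\lambda h}\big(x_k-\lambda\nabla g(x_k)\big),\qquad 0<\lambda<1/L,\tag{1.5}$$

and accept a candidate $w$ when it passes the reference comparison

$$F(w)\le F(v_{k+1}).\tag{RC}$$

Li and Lin [9] introduced this monitor for exact proximal steps and retained the $O(1/n^2)$ convex rate. The AIPG and nmAIPG methods of Gu et al. [8] allow inexact steps.

Eiamniran, Cholamjiak, and Yao [7] recently proposed HA-AIPG. It uses a bounded spectral step in (1.2), searches the segment between $v_{k+1}$ and $z_{k+1}$, and supplements (RC) with the sufficient-decrease test

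$$F(w)\le F(x_k)-c\|w-x_k\|^2.\tag{SD}$$

They prove that accumulation points are stationary if $\sum_k\epsilon_k<\infty$. They obtain full-sequence convergence and local rates under further hypotheses, which include a relative-residual condition, boundedness, and the Kurdyka–Łojasiewicz (KL) property.

We ask how far these guarantees can be improved when $g$ is convex. Neither (1.3) nor (1.4) applies to HA-AIPG. Its trial step may exceed $2/L$, and its effective momentum varies irregularly and may come arbitrarily close to one. The descent estimates give a rate only in terms of $\max_{k\le n}\|x_k-x^*\|$, and the main difficulty is to bound this quantity.

For nonincreasing tolerances, we show that (1.3) is the exact order of the worst-case last-iterate gap of HA-AIPG. In particular, no worst-case rate better than $1/n$ is possible, even with exact proximal steps. In return, the errors are amplified by at most a constant factor. The single condition $\sum_k\sqrt{\epsilon_k}<\infty$ gives full-sequence convergence, and it cannot be weakened. A quadratic example shows that (SD) is responsible for this stability: with (RC) alone and $\epsilon_k=(k+1)^{-q}$, $2\le q<4$, the gap can be of the order (1.4).

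The upper bounds concern convex problems with a minimizer, and their constants are not optimized. The examples are convex, so they also limit what can be proved under the non-convex assumptions of [7].

## 2. PRELIMINARIES AND RELATED WORK

**2.1. Notation and preliminaries.** The norm is Euclidean, and $t^+=\max\{t,0\}$.

**Assumption 2.1.** The function $g:\mathbb R^N\to\mathbb R$ is convex with $L$-Lipschitz gradient, where $L>0$. The function $h$ is proper, lower semicontinuous, and convex. The objective $F$ attains its minimum $F_*$, and $x_0\in\operatorname{dom}h$.

**Definition 2.2.** For $\gamma>0$ and $\epsilon\ge0$, the set $\operatorname{prox}^\epsilon_{\gamma h}(y)$ consists of the points at which $h(\cdot)+\frac1{2\gamma}\|\cdot-y\|^2$ exceeds its minimum by at most $\epsilon$.

This set is convex and is contained in $\operatorname{dom}h$. The following estimates are standard; compare [5, 11]. They need no restriction on $\gamma$.

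**Lemma 2.3.** *Suppose that Assumption 2.1 holds, $z\in\operatorname{prox}^\epsilon_{\gamma h}(y-\gamma\nabla g(y))$, and $u\in\operatorname{dom}h$. Then*

$$F(z)+\Big(\frac1{2\gamma}-\frac L2\Big)\|z-y\|^2\le F(u)+\frac1{2\gamma}\|u-y\|^2+\epsilon\tag{2.1}$$

*and*

$$\gamma\big(F(z)-F(u)\big)\le\langle y-z,z-u\rangle+\sqrt{2\gamma\epsilon}\,\|z-u\|+\frac{\gamma L}2\|z-y\|^2+\gamma\epsilon.\tag{2.2}$$

*Proof.* Let

$$Q(u)=g(y)+\langle\nabla g(y),u-y\rangle+h(u)+\frac1{2\gamma}\|u-y\|^2,$$

and let $\hat z$ minimize $Q$. Then $Q(z)\le Q(\hat z)+\epsilon$. Convexity and smoothness of $g$ give

$$Q(u)\le F(u)+\frac{\|u-y\|^2}{2\gamma},\qquad Q(z)\ge F(z)+\Big(\frac1{2\gamma}-\frac L2\Big)\|z-y\|^2.\tag{2.3}$$

This proves (2.1). Strong convexity of $Q$ gives $\|z-\hat z\|\le\sqrt{2\gamma\epsilon}$, and hence

$$Q(u)-Q(z)+\epsilon\ge\frac{\|u-\hat z\|^2}{2\gamma}\ge\frac{\|u-z\|^2-2\sqrt{2\gamma\epsilon}\,\|u-z\|}{2\gamma}.$$

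Inserting (2.3) and using $\|u-y\|^2-\|z-y\|^2-\|u-z\|^2=2\langle y-z,z-u\rangle$ proves (2.2). $\square$

**2.2. Momentum and error propagation.** Alvarez and Attouch [1] prove convergence of an inertial proximal method by summing the positive increments of $\|x_k-x^*\|^2$. Their argument assumes that the momentum stays below a constant smaller than one. For more general schedules, Attouch and Cabot [2] use the weights

$$M_i=\sum_{k\ge i}\ \prod_{j=i+1}^k\beta_j.\tag{2.4}$$

These weights multiply the perturbations in the analysis of Attouch et al. [3]. They have order $i$ for FISTA. Aujol and Dossal [4] reduce the sensitivity to errors by prescribing a smaller momentum.

We borrow the positive-increment argument and the weights (2.4). The new step is to show that (SD) itself keeps suitably truncated weights bounded on average, whatever momentum in $[0,1]$ is chosen.

**2.3. Worst-case results for inexact methods.** In a different oracle model, Devolder, Glineur, and Nesterov [6] show that acceleration forces errors to accumulate. Our argument runs in the opposite direction: it starts from the impossibility of acceleration under (SD) and deduces that errors are not amplified. Vernimmen and Glineur [12] give worst-case bounds for gradient descent with relative errors, without momentum or acceptance tests. We know of no earlier bound of the form (1.3) that allows both arbitrary momentum in $[0,1]$ and trial steps beyond $2/L$.

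## 3. MAIN RESULTS: THE SUFFICIENT-DECREASE FRAMEWORK

**3.1. The class of methods.** Fix parameters satisfying

$$0<\lambda<\frac1L,\qquad 0<c<a:=\frac1{2\lambda}-\frac L2,\qquad 0<\underline\gamma\le\lambda\le\bar\gamma<\infty,\qquad 0<\alpha_{\min}\le1.$$

**Definition 3.1.** An *SD method* starts with $x_{-1}=x_0$ and $\gamma_0=\lambda$. At iteration $k$, it chooses $\beta_k\in[0,1]$ and $\gamma_k\in[\underline\gamma,\bar\gamma]$ by any rule based on the past. Given points $z_{k+1}$ and $v_{k+1}$ satisfying (1.2) and (1.5), it sets

$$x_{k+1}=(1-\alpha_k)v_{k+1}+\alpha_kz_{k+1},$$

where one of the following holds:

(a) $\alpha_k=0$;

(b) $\alpha_k=1$, and $x_{k+1}$ satisfies (SD);

(c) $\alpha_{\min}\le\alpha_k<1$, and $x_{k+1}$ satisfies (SD) and (RC).

A *run* is a sequence obtained from some admissible selection of the inexact proximal points.

HA-AIPG [7, Algorithm 1] tries $\alpha=1,\rho,\rho^2,\dots$ down to $\alpha_{\min}$, where $\rho\in(0,1)$, and accepts the first point that passes both tests. Its momentum is

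$$\beta_k=\frac{t_k-1}{t_{k+1}},\qquad t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2,\qquad t_0=1.\tag{3.1}$$

If every candidate fails, it takes $\alpha_k=0$ and resets $t_{k+1}=1$. Its first trial step is $\lambda$. Each later trial step is either $\lambda$ or a spectral value clipped to $[\gamma_{\min},\gamma_{\max}]$. It is therefore an SD method with $\underline\gamma=\min\{\lambda,\gamma_{\min}\}$ and $\bar\gamma=\max\{\lambda,\gamma_{\max}\}$.

The class also contains the cheaper method that accepts $z_{k+1}$ whenever it satisfies (SD), and computes $v_{k+1}$ only after a failure.

**3.2. The worst-case gap.** Fix a method and a tolerance sequence. Let $W_n(R)$ be the supremum of $F(x_n)-F_*$ over all dimensions, all problems satisfying Assumption 2.1, all starting points within distance $R$ of a minimizer, and all runs.

Throughout, $C$ denotes a positive constant that depends only on $L,\lambda,c,\underline\gamma,\bar\gamma,\alpha_{\min}$ and may change from line to line. The named constants $K,A,T,\nu,\sigma$ have the same dependence and remain fixed once chosen.

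Theorems 4.7 and 5.1 show that every SD method with nonincreasing tolerances satisfies

$$\frac1{Cn}\Big(R+\sum_{k<n}\sqrt{\epsilon_k}\Big)^2\le W_n(R)\le\frac Cn\Big(R+\sum_{k<n}\sqrt{\epsilon_k}\Big)^2,\qquad n\ge1.\tag{3.2}$$

Theorem 5.3 treats methods that omit (SD). Table 1 compares the conclusions.

TABLE 1. Worst-case gap for $R=1$ and $\epsilon_k=(k+1)^{-q}$, with $q$ fixed

| Tolerance exponent | SD methods, including HA-AIPG | AIPG, nmAIPG, and HA-AIPG without (SD) |
|---|---|---|
| $1<q<2$ | $\Theta(n^{1-q})$ | $\Omega(1)$ |
| $q=2$ | $\Theta(n^{-1}\log^2n)$ | $\Omega(1)$ |
| $q>2$ | $\Theta(n^{-1})$ | $\Omega(n^{2-q})$ |

For $1<q<3$, the worst case of HA-AIPG is smaller than that of AIPG by a power of $n$. With exact proximal steps the order is reversed, by (3.2) and [9].

## 4. THEORETICAL ANALYSIS

This section proves the upper bound in (3.2). We first show that (SD) limits the average future progress in terms of the present progress. Momentum that persisted for many iterations would produce more progress than this limit permits. It follows that momentum is forgotten quickly, together with the errors that it carries.

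**4.1. Algorithmic assumptions.** The following assumption is in force throughout the section.

**Assumption 4.1.** Assumption 2.1 holds, $\{x_k\}$ is a run of an SD method, and $\epsilon_0\ge\epsilon_1\ge\dots\ge0$.

Summability is not required. Any bounded tolerance sequence can be replaced by its nonincreasing majorant $\sup_{j\ge k}\epsilon_j$.

Write $F_k=F(x_k)$, $\delta_k=F_k-F_*$, and $d_k=x_{k+1}-x_k$. We measure progress by

$$D_k=F_k-F_{k+1}+2\epsilon_k\quad(k\ge0),\qquad P_k=D_{k-1}+D_k\quad(k\ge1).$$

The effective momentum and step are

$$\theta_k=\alpha_k\beta_k\in[0,1],\qquad \eta_k=(1-\alpha_k)\lambda+\alpha_k\gamma_k\in[\underline\gamma,\bar\gamma].$$

Finally, set

$$\Theta_{i,k}=\prod_{j=i+1}^k\theta_j\quad(i\le k),\qquad p_k(u)=\langle d_k,x_k-u\rangle.$$

**4.2. Descent and inertial estimates.** The first inequality below is the descent estimate of [7, Lemma 4.3].

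**Lemma 4.2.** *For every $k\ge0$,*

$$D_k\ge c\|d_k\|^2+\epsilon_k.\tag{4.1}$$

*Moreover, there is a constant $K$ such that, for all $k\ge1$ and $u\in\operatorname{dom}h$,*

$$p_k(u)\le\theta_kp_{k-1}(u)-\eta_k\big(F_k-F(u)\big)+K\sqrt{\epsilon_k}\,\|x_k-u\|+KP_k\tag{4.2}$$

*and*

$$F_k-F(u)\le K\sqrt{P_k}\,\|x_k-u\|+KP_k.\tag{4.3}$$

*Proof.* Taking $u=y=x_k$ and $\gamma=\lambda$ in (2.1) gives

$$F(v_{k+1})\le F_k-a\|v_{k+1}-x_k\|^2+\epsilon_k.\tag{4.4}$$

This proves (4.1) when $\alpha_k=0$. In the other cases, (4.1) follows from (SD).

Now let $k\ge1$. Let $(\omega,\gamma,y,z)$ stand for either of the quadruples

$$(\alpha_k,\gamma_k,y_k,z_{k+1}),\qquad(1-\alpha_k,\lambda,x_k,v_{k+1}).$$

We claim that, whenever $\omega>0$,

$$\|z-x_k\|^2\le CD_k,\qquad F(z)\ge F_k-CD_k.\tag{4.5}$$

If $\alpha_k\in\{0,1\}$, then $z=x_{k+1}$, and the claim follows from (4.1) and the definition of $D_k$. Otherwise (RC) holds, and (4.4) gives

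$$a\|v_{k+1}-x_k\|^2\le D_k,\qquad 0\le F(v_{k+1})-F_{k+1}\le D_k.$$

This proves (4.5) for the reference point. For the trial point, we have

$$\alpha_k(z_{k+1}-x_k)=d_k-(1-\alpha_k)(v_{k+1}-x_k),$$

and convexity of $F$ gives

$$\alpha_k\big(F(z_{k+1})-F_{k+1}\big)\ge-(1-\alpha_k)\big(F(v_{k+1})-F_{k+1}\big)\ge-D_k.$$

Since $\alpha_k\ge\alpha_{\min}$, the claim follows.

By (4.1), we also have $\|y-x_k\|^2\le\|d_{k-1}\|^2\le P_k/c$ and $\epsilon_k\le P_k$. Writing $z-u=(z-x_k)+(x_k-u)$ in (2.2) and using (4.5), we obtain

$$\gamma\big(F_k-F(u)\big)\le\langle y-z,x_k-u\rangle+C\sqrt{\epsilon_k}\,\|x_k-u\|+CP_k.$$

Multiplying by $\omega$ and adding over the quadruples yields

$$\eta_k\big(F_k-F(u)\big)\le\langle\theta_kd_{k-1}-d_k,x_k-u\rangle+C\sqrt{\epsilon_k}\,\|x_k-u\|+CP_k.$$

The identity $\langle d_{k-1},x_k-u\rangle=p_{k-1}(u)+\|d_{k-1}\|^2$ gives (4.2). The Cauchy–Schwarz inequality, (4.1), and $\eta_k\ge\underline\gamma$ give (4.3). $\square$

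The next lemma is the limit on future progress.

**Lemma 4.3.** *There is a constant $A\ge1$ such that*

$$\sum_{i=k}^{k+m-1}P_i\le AmP_k\qquad\text{for all }k,m\ge1.\tag{4.6}$$

*Proof.* Let $S=\sum_{i=k}^{k+m-1}D_i$. By (4.1), $\|x_{k+m}-x_k\|\le\sqrt{mS/c}$. Since the tolerances are nonincreasing and $\epsilon_k\le P_k$, inequality (4.3) with $u=x_{k+m}$ gives

$$S\le F_k-F_{k+m}+2m\epsilon_k\le K\sqrt{mP_kS/c}+(K+2m)P_k.$$

The square-root term is at most $S/2+K^2mP_k/(2c)$. Hence $S\le CmP_k$. The sum in (4.6) is at most $P_k+2S$. $\square$

**4.3. Loss of momentum.** We now apply (4.2) with a later iterate as the comparison point.

**Lemma 4.4.** *There is an integer $T\ge3$ with the following property. If $k\ge1$ and $P_k>T^2\epsilon_k$, then*

$$\Theta_{k,k+T}\le\tfrac12\qquad\text{or}\qquad P_j\le\tfrac14P_k\ \text{ for some }k<j\le k+T.\tag{4.7}$$

*Proof.* Let $T\ge3$ be arbitrary for the moment. Suppose that $P_k>T^2\epsilon_k$ and that both alternatives fail. Put $l=k+T$ and $u=x_l$. By (4.1) and (4.6),

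$$\|x_i-u\|\le\sum_{j=k}^{l-1}\|d_j\|\le T\sqrt{AP_k/c},\qquad k\le i\le l.\tag{4.8}$$

For $k<i\le l$, failure of the second alternative gives

$$\sum_{j=i}^{l-1}D_j\ge\frac12\sum_{j=i+1}^{l-1}P_j\ge\frac18(l-1-i)^+P_k.$$

Since $F_i-F_l=\sum_{j=i}^{l-1}(D_j-2\epsilon_j)$, it follows that

$$\eta_i(F_i-F_l)\ge\frac{\underline\gamma}8(l-1-i)^+P_k-2\bar\gamma T\epsilon_k.\tag{4.9}$$

We have $p_l(u)=0$. Iterating (4.2) therefore yields

$$\sum_{i=k+1}^l\Theta_{i,l}\,\eta_i(F_i-F_l)\le\Theta_{k,l}\,p_k(u)+K\sum_{i=k+1}^l\Theta_{i,l}\big(\sqrt{\epsilon_i}\,\|x_i-u\|+P_i\big).$$

All the weights lie in $(1/2,1]$, because the first alternative fails. Using (4.6), (4.8), (4.9), and $\|d_k\|\le\sqrt{P_k/c}$, we obtain

$$\frac{\underline\gamma}{32}(T-1)(T-2)P_k\le\frac{\sqrt A}{c}TP_k+2\bar\gamma T^2\epsilon_k+KT^2\sqrt{\frac{A\epsilon_kP_k}{c}}+KA(T+1)P_k.$$

Since $T^2\epsilon_k<P_k$, division by $P_k$ gives

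$$\frac{\underline\gamma}{32}(T-1)(T-2)\le\Big(\frac{\sqrt A}c+K\sqrt{\frac Ac}\Big)T+2\bar\gamma+KA(T+1).$$

The left side is quadratic in $T$ and the right side is affine. Fixing $T$ so large that this inequality is false proves the lemma. $\square$

We call an index $k\ge1$ *noisy* if $P_k\le T^2\epsilon_k$. The two alternatives in (4.7) combine into a single contraction.

**Lemma 4.5.** *There are constants $\nu,\sigma\in(0,1)$ such that*

$$\Theta_{i,k}P_k^\nu\le C\sigma^{k-i}P_i^\nu\tag{4.10}$$

*whenever $1\le i\le k$ and no index in $(i,k]$ is noisy.*

*Proof.* The case $k=i$ is immediate, so let $k>i$. Put $B=A(T+1)$, define $\nu$ by $(4B)^\nu=2$, and set $V_j=\Theta_{i,j}P_j^\nu$ for $j\ge i$. If $j\le j'\le j+T$, then (4.6) gives $P_{j'}\le BP_j$, and hence $V_{j'}\le2V_j$.

If $j$ is not noisy, there is $j'\in(j,j+T]$ with

$$V_{j'}\le4^{-\nu}V_j.$$

In the first alternative of (4.7), this holds with $j'=j+T$, since $B^\nu/2=4^{-\nu}$. In the second, it holds at the index supplied by that alternative.

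Start at $j=i+1$, and replace $j$ by $j'$ as long as $j+T\le k$. The procedure makes at least $(k-i)/T-1$ replacements and stops at an index in $(k-T,k]$. The passage from $i$ to $i+1$ and the final passage to $k$ each cost a factor of at most two. Thus,

$$V_k\le4\cdot4^{-\nu((k-i)/T-1)}V_i,$$

which is (4.10) with $\sigma=4^{-\nu/T}$. $\square$

**4.4. Boundedness of the generated sequence.** For a minimizer $x^*$ and $n\ge1$, define

$$\Lambda_n=\|x_0-x^*\|+\sum_{k<n}\sqrt{\epsilon_k}.$$

**Lemma 4.6.** *For every minimizer $x^*$ and every $n\ge1$,*

$$\delta_1+\sum_{k=1}^{n-1}D_k\le C\Lambda_n^2\tag{4.11}$$

*and*

$$\max_{k\le n}\|x_k-x^*\|\le C\Lambda_n,\qquad\sum_{k=2}^{n-1}p_k(x^*)^+\le C\Lambda_n^2.\tag{4.12}$$

*Proof.* Since $y_0=x_0$ and $\gamma_0=\lambda$, the points $z_1$ and $v_1$ lie in the same convex inexact proximal set. So does $x_1$. Inequality (2.1) with $u=x^*$ gives

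$$\delta_1+a\|d_0\|^2\le\frac{\|x_0-x^*\|^2}{2\lambda}+\epsilon_0.$$

Telescoping gives $\sum_{k=1}^{n-1}D_k\le\delta_1+2\sum_{k<n}\epsilon_k$, and (4.11) follows. Together with (4.1), these estimates also give

$$\|x_k-x^*\|\le C\Lambda_n,\qquad k\le\min\{2,n\}.\tag{4.13}$$

We may therefore assume that $n\ge3$. Write

$$r=\max_{k\le n}\|x_k-x^*\|,\qquad p_k=p_k(x^*),\qquad \mathcal J=\{2,\dots,n-1\}.$$

*Step 1: Marked indices.* Mark $k\in\mathcal J$ if $k=2$, if $k$ is noisy, or if $\underline\gamma\delta_k<KP_k$. We claim that

$$\sum_{k\text{ marked}}\sqrt{P_k}\le C\Lambda_n.\tag{4.14}$$

The index $2$ is covered by (4.11). The noisy indices contribute at most $T\sum_{k<n}\sqrt{\epsilon_k}$.

For the third kind, define $b_k=\sqrt{\delta_{k+1}+P_k}-\sqrt{\delta_{k+1}}\ge0$ for every $k\in\mathcal J$. Since $\delta_{k+1}+P_k\le\delta_{k-1}+4\epsilon_{k-1}$,

$$b_k\le\sqrt{\delta_{k-1}}-\sqrt{\delta_{k+1}}+2\sqrt{\epsilon_{k-1}}.$$

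Inequality (4.1) gives $\delta_{j+1}\le\delta_j+\epsilon_j$ for every $j$. Hence

$$\sum_{k\in\mathcal J}b_k\le\sqrt{\delta_1}+\sqrt{\delta_2}+2\sum_{k<n}\sqrt{\epsilon_k}\le C\Lambda_n.$$

If $\underline\gamma\delta_k<KP_k$, then $P_k>0$ and $\delta_{k+1}\le\delta_k+\epsilon_k\le CP_k$. For such an index,

$$b_k\ge\frac{P_k}{2\sqrt{\delta_{k+1}+P_k}}\ge\frac{\sqrt{P_k}}C.$$

This proves (4.14).

*Step 2: Partition into blocks.* Divide $\mathcal J$ into consecutive blocks. A block that begins at $s$ ends just before the first $k>s$ that is marked or satisfies $P_k\le P_s/4$. If there is no such $k\in\mathcal J$, it ends at $n-1$.

When a block begins at an unmarked index, its initial value of $\sqrt{P}$ is at most half that of the preceding block. Summing geometric series and using (4.14), we get

$$\sum_{s\text{ begins a block}}\sqrt{P_s}\le2\sum_{k\text{ marked}}\sqrt{P_k}\le C\Lambda_n.\tag{4.15}$$

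*Step 3: Momentum weights in one block.* Let $I=\{s,\dots,t\}$ be a block. We claim that

$$\sum_{k\in I}p_k^+\le Cr\Big(\sqrt{P_s}+\sum_{i\in I}\sqrt{\epsilon_i}\Big).\tag{4.16}$$

If $P_s=0$, then (4.6) and (4.1) give $d_k=0$ for all $k\ge s$, and the claim holds. Suppose that $P_s>0$, and define

$$M_i=\sum_{k=i}^t\Theta_{i,k},\qquad i\in I.$$

No index in $(s,t]$ is noisy, and $P_k\ge P_s/4$ throughout $I$. For $s\le i\le k\le t$, Lemma 4.5 therefore gives

$$\Theta_{i,k}\le C\sigma^{k-i}\Big(\frac{4P_i}{P_s}\Big)^\nu\le C\sigma^{k-i}\,\frac{4P_i}{P_s}.$$

Hence $M_i\le CP_i/P_s$. A further application of (4.6) shows that

$$\sum_{i=s}^jM_i\le C(j-s+1),\qquad j\in I.$$

In particular, $M_s\le C$. Since $\sqrt{\epsilon_i}$ is nonnegative and nonincreasing, summation by parts also gives

$$\sum_{i\in I}M_i\sqrt{\epsilon_i}\le C\sum_{i\in I}\sqrt{\epsilon_i}.\tag{4.17}$$

Each $k\in(s,t]$ is unmarked, so $KP_k\le\eta_k\delta_k$. Inequality (4.2) with $u=x^*$ then reduces to

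$$p_k\le\theta_kp_{k-1}+Kr\sqrt{\epsilon_k}.$$

Starting from $p_s\le r\sqrt{P_s/c}$, we obtain

$$p_k^+\le r\,\Theta_{s,k}\sqrt{P_s/c}+Kr\sum_{i=s+1}^k\Theta_{i,k}\sqrt{\epsilon_i},\qquad k\in I.$$

Summing over $k\in I$ and using $M_s\le C$ and (4.17) proves (4.16).

*Step 4: Summation over the blocks.* By (4.15) and (4.16), $\sum_{k\in\mathcal J}p_k^+\le Cr\Lambda_n$. Moreover,

$$\|x_{k+1}-x^*\|^2=\|x_k-x^*\|^2+2p_k+\|d_k\|^2.\tag{4.18}$$

Summing (4.18) from $k=2$ and using (4.1), (4.11), and (4.13) gives $r^2\le C\Lambda_n^2+Cr\Lambda_n$. Thus $r\le C\Lambda_n$, and both statements in (4.12) follow. $\square$

**4.5. Objective rate and full-sequence convergence.**

**Theorem 4.7.** *Suppose that Assumption 4.1 holds. For every minimizer $x^*$ and every $n\ge1$,*

$$F(x_n)-F_*\le\frac Cn\Big(\|x_0-x^*\|+\sum_{k<n}\sqrt{\epsilon_k}\Big)^2.\tag{4.19}$$

*If, in addition, $\sum_k\sqrt{\epsilon_k}<\infty$, then $\{x_k\}$ converges to a minimizer of $F$.*

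*Proof.* Write $\Lambda=\Lambda_n$. If $\Lambda=0$, then $x_n=x^*$ by (4.12). For $n\le2$, the estimate follows from (4.11) and $\delta_2\le\delta_1+\epsilon_1$. Assume that $\Lambda>0$ and $n\ge3$.

Let $1\le j\le n-2$. By (4.11), $P_{j+1}\le C\Lambda^2$. Hence (4.3) and (4.12) give

$$\delta_j\le\delta_{j+1}+P_{j+1}\le C\Lambda\sqrt{P_{j+1}}.$$

Monotonicity of the tolerances gives $j\sqrt{\epsilon_j}\le\Lambda$. Consequently,

$$\delta_j-\delta_{j+2}\ge P_{j+1}-4\epsilon_j\ge\frac{\delta_j^2}{C\Lambda^2}-\frac{4\Lambda^2}{j^2}.$$

Set $\psi_j=\delta_j/\Lambda^2+9/j>0$. Since $9/j-9/(j+2)\ge6/j^2$, we obtain, after enlarging $C$ in the last step,

$$\psi_j-\psi_{j+2}\ge\frac1C\Big(\frac{\delta_j}{\Lambda^2}\Big)^2+\frac2{j^2}\ge\frac{\psi_j^2}{C}.$$

It follows that $1/\psi_{j+2}\ge1/\psi_j+1/C$. Summing over the positive indices $j=n-2,n-4,\dots$ gives $1/\psi_n\ge\lfloor(n-1)/2\rfloor/C$. This proves (4.19).

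For the second assertion, we use Opial's argument [10]. If $\sum_k\sqrt{\epsilon_k}<\infty$, then (4.1), (4.11), and (4.12) give

$$\sum_k\big(2p_k(x^*)^++\|d_k\|^2\big)<\infty.$$

By (4.18), $\|x_k-x^*\|$ converges for every minimizer $x^*$. The sequence is therefore bounded and has an accumulation point $\bar x$. By (4.19) and lower semicontinuity, $\bar x$ is a minimizer. Thus $\|x_k-\bar x\|$ converges, and its limit must be zero. $\square$

**Remark 4.8.** The analysis in [7, Remark 4.4] makes no claim about how often trials are accepted. Lemma 4.5 gives a restriction under Assumption 2.1: *if $\epsilon_k\equiv0$ and HA-AIPG takes $\alpha_k=1$ for all large $k$, then $F(x_k)-F_*$ decays at least geometrically.*

Indeed, if some $P_k$ vanishes, then $x_k$ and all later iterates are optimal by (4.3) and (4.1). Otherwise no index is noisy. Since $\theta_k=\beta_k\to1$, we have $\Theta_{i,k}\ge\sigma^{(k-i)/2}$ for a sufficiently large fixed $i$. By (4.10), $P_k$ decays geometrically, and (4.3) and (4.12) transfer this rate to the gap.

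## 5. WORST-CASE EXAMPLES

The first two examples show that both assertions of Theorem 4.7 are sharp. They adapt the familiar device of letting errors push the iterates along a linear or constant objective. The third example shows what happens when (SD) is removed.

**5.1. Sharpness of the objective rate.**

**Theorem 5.1.** *Fix an SD method, nonincreasing tolerances, $R\ge0$, and $n\ge1$. There is a one-dimensional problem satisfying Assumption 2.1, with $|x_0-x^*|=R$, and a run such that*

$$F(x_n)-F_*\ge\frac1{4\kappa n}\Big(R+\sum_{k<n}\sqrt{\lambda\epsilon_k/2}\Big)^2,\qquad\kappa=\frac1c+\sqrt{\lambda\bar\gamma}.$$

*Proof.* Let $H=R+\sum_{k<n}\sqrt{\lambda\epsilon_k/2}$. We may assume that $H>0$. Set $s=H/(2\kappa n)$ and $g(x)=sx$, let $h$ be the indicator function of $[0,\infty)$, and take $x_0=R$. Then $x^*=0$. Every $z\ge0$ with $|z-y+\gamma s|\le\sqrt{2\gamma\epsilon}$ belongs to $\operatorname{prox}^\epsilon_{\gamma h}(y-\gamma s)$.

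The indices with $\epsilon_k\ge2\bar\gamma s^2$ form an initial segment. At these indices, choose

$$v_{k+1}=x_k-\lambda s+\sqrt{2\lambda\epsilon_k},\qquad z_{k+1}=y_k-\gamma_ks+\sqrt{2\gamma_k\epsilon_k}.$$

Then $v_{k+1}-x_k\ge\sqrt{\lambda\epsilon_k/2}>0$ and $z_{k+1}>y_k$. By induction, $y_k\ge x_k\ge0$. Both points are therefore admissible, and every convex combination of them has a larger objective value than $x_k$. Thus (SD) fails, $\alpha_k=0$, and $d_k\ge\sqrt{\lambda\epsilon_k/2}$.

At the remaining indices, use exact proximal points. If $\alpha_k=0$, then $d_k\ge-\lambda s\ge-s/c$. Otherwise (SD) gives $cd_k^2\le-sd_k$, and again $d_k\ge-s/c$. At these indices we also have $\sqrt{\lambda\epsilon_k/2}<\sqrt{\lambda\bar\gamma}\,s$.

In all cases, $d_k\ge\sqrt{\lambda\epsilon_k/2}-\kappa s$. Hence $x_n\ge H-\kappa ns=H/2$, and $F(x_n)-F_*=sx_n\ge H^2/(4\kappa n)$. $\square$

**5.2. Sharpness of the summability condition.**

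**Theorem 5.2.** *Fix an SD method and nonincreasing tolerances. All runs on all problems satisfying Assumption 2.1 converge if and only if $\sum_k\sqrt{\epsilon_k}<\infty$.*

*Proof.* Sufficiency is part of Theorem 4.7. Suppose that the series diverges, so that every $\epsilon_k$ is positive. Let $g=0$, let $h$ be the indicator function of $[0,1]$, and take $x_0=0$. On this problem, (SD) holds only for $w=x_k$.

While $x_k<1$ and $d_{k-1}\ge0$, choose

$$v_{k+1}=\min\{1,x_k+\sqrt{2\lambda\epsilon_k}\},\qquad z_{k+1}=\min\{1,y_k+\sqrt{2\gamma_k\epsilon_k}\}.$$

These points are admissible; if $y_k>1$, the second is the exact projection. Both exceed $x_k$, so $x_{k+1}=v_{k+1}$. Since the series diverges, the run reaches $1$ after finitely many iterations.

Next choose $v_{k+1}=x_k$ once, with any admissible trial. This forces $d_k=0$. The symmetric construction then returns the run to $0$. Repeating the procedure gives a run that visits both endpoints infinitely often. $\square$

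**5.3. Error amplification without the sufficient-decrease test.** Consider AIPG and nmAIPG [8] with step $\lambda$, and HA-AIPG with (SD) deleted. Number the iterations of each method from zero. These methods share the following property.

**(P)** The trial $z_{k+1}$ is accepted in full whenever $F(z_{k+1})<F(v_{k+1})$. As long as all earlier trials have been accepted in full, the next trial has the form (1.2), with $x_{-1}=x_0$, $\gamma_k\in[\underline\gamma,\bar\gamma]$, $\beta_k\in[0,1]$, and $1-\beta_k\le4/(k+1)$.

For (3.1), the last inequality follows from $t_{k+1}\le t_k+1$ and $t_{k+1}\ge(k+3)/2$, which give $1-\beta_k\le4/(k+3)$. AIPG and nmAIPG use the same coefficients delayed by one index. Their additional extrapolation term is a multiple of $z_k-x_k$, so it vanishes after an accepted trial.

**Theorem 5.3.** *Fix a method with property (P), positive tolerances, $R>0$, and $n\ge1$. There is a positive definite quadratic $g$ with $L$-Lipschitz gradient in dimension $\lceil\log_2(n+1)\rceil+1$ for which the following holds. With $h=0$, some run starts within distance $R$ of the minimizer, computes every reference point exactly, and satisfies*

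$$\min_{k\le n}F(x_k)-F_*\ge\frac1C\min\Big\{R^2,\ \min_{k<n}(k+1)^2\epsilon_k\Big\}.\tag{5.1}$$

*Here $C$ depends only on $L,\lambda,\underline\gamma,\bar\gamma$.*

*Proof.* We construct a path that transfers the objective value to coordinates of ever smaller curvature, and then verify that the path is a run.

Choose a smooth function $\chi\ge0$ on $(0,\infty)$ that is positive exactly on $(1/2,2)$ and satisfies

$$\sum_{j\in\mathbb Z}\chi(2^{-j}t)^2=1,\qquad t>0.$$

To obtain one, take any smooth $\chi_0\ge0$ that is positive exactly on $(1/2,2)$, and divide it by $(\sum_j\chi_0(2^{-j}t)^2)^{1/2}$. Let $J=\lceil\log_2(n+1)\rceil$. For $1\le t\le n+1$, at most two terms of the sum are nonzero, and their indices satisfy

$$0\le j\le J,\qquad t/2<2^j<2t.\tag{5.2}$$

Set $\mu=1-\lambda L\in(0,1)$ and $\varphi(t)=\mu^{9(1-1/t)}$. For a number $b>0$ to be chosen, define

$$g(x)=\frac L2\sum_{j=0}^J4^{-j}\big(x^{(j)}\big)^2,\qquad X^{(j)}(t)=b\,\varphi(t)\,2^j\chi(2^{-j}t),$$

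and put $x_k=X(k+1)$ for $0\le k\le n$. Then $x^*=0$, $\|x_0\|=b$, and

$$F(X(t))=\frac L2b^2\varphi(t)^2\ge\frac L2\mu^{18}b^2,\qquad 1\le t\le n+1.\tag{5.3}$$

For $t\ge1$, we have $\varphi\le1$, $|\varphi'|\le C/t$, and $|\varphi''|\le C/t^2$. Together with (5.2), this gives

$$\|X'(t)\|\le Cb,\qquad\|X''(t)\|\le\frac{Cb}t,\qquad\|\nabla g(X(t))\|\le\frac{2Lb}t.\tag{5.4}$$

We first check the reference comparison. Let $k<n$ and $t=k+1$. The exact reference step multiplies each nonzero coordinate $x_k^{(j)}$ by

$$1-\lambda L4^{-j}\ge\mu^{4^{-j}}\ge\mu^{4/t^2}.$$

The first inequality follows from convexity of $s\mapsto\mu^s$ on $[0,1]$, and the second from (5.2). Since $18/(t(t+1))>8/t^2$,

$$F(v_{k+1})\ge\mu^{8/t^2}F(x_k)>\mu^{18/(t(t+1))}F(x_k)=F(x_{k+1}).\tag{5.5}$$

It remains to show that $x_{k+1}$ is an admissible trial. Since $h=0$, this means that

$$e_k:=x_{k+1}-y_k+\gamma_k\nabla g(y_k)\quad\text{satisfies}\quad\|e_k\|^2\le2\gamma_k\epsilon_k.$$

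For $1\le k<n$, linearity of $\nabla g$ gives

$$e_k=(d_k-d_{k-1})+(1-\beta_k)d_{k-1}+\gamma_k\big[(1+\beta_k)\nabla g(x_k)-\beta_k\nabla g(x_{k-1})\big].$$

For $k=0$, we have $e_0=d_0+\gamma_0\nabla g(x_0)$. By (5.4) and (P), there is a constant $C_0$, depending only on $L,\lambda,\bar\gamma$, such that $\|e_k\|\le C_0b/(k+1)$ for all $k<n$. This holds whichever admissible $\beta_k$ and $\gamma_k$ the method selects. Take

$$b=\min\Big\{R,\ \frac{\sqrt{2\underline\gamma}}{C_0}\min_{k<n}(k+1)\sqrt{\epsilon_k}\Big\}.$$

By induction on $k$, the trial $z_{k+1}=x_{k+1}$ is admissible, and it is accepted because of (5.5). Thus $x_0,\dots,x_n$ begins a run, and (5.3) proves (5.1). $\square$

For $R=1$ and $\epsilon_k=(k+1)^{-q}$, the right side of (5.1) has order $\min\{1,n^{2-q}\}$. This gives the last column of Table 1.

**Remark 5.4.** The run just constructed decreases $F$ strictly at each of its first $n$ iterations. For fixed $n$, it is therefore also a run of the unmodified HA-AIPG method whenever $c>0$ is sufficiently small. Taking $q=2$ and letting $n$ grow shows that the constant in (4.19) cannot remain bounded as $c\downarrow0$.

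## 6. CONCLUSION

On convex composite problems with a minimizer and nonincreasing tolerances, the worst-case gap of HA-AIPG has the order of the classical bound for the inexact proximal-gradient method without momentum. The exact condition for convergence of all runs is $\sum_k\sqrt{\epsilon_k}<\infty$. Neither conclusion can be improved by changing the momentum schedule, the bounded spectral rule, or the restart rule within Definition 3.1.

The cause is the sufficient-decrease test. The same bounds hold when the reference point is computed only after that test fails, whereas the reference comparison alone allows errors to be amplified even on quadratics. The sharp dependence of the constants on $c$, and sharp bounds for non-monotone tolerances, remain open.
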